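\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

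\title{Hardness of Breaking Symmetry on Random Inputs:\\ Higher-Order Revealment, Shortlists and Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The revealment of a randomized decision tree is the largest probability with which it reads any given bit of a uniformly random input. It is known that a tree with polynomially small revealment can still compute a balanced function. We show that this changes once revealment is also bounded for sets of constant size. Throughout, $\eps>0$ is fixed, inputs are uniformly random, and algorithms are fully adaptive.
\begin{itemize}
    \item There is a constant $k=k(\eps)$ such that a tree on $N$ bits which reads each set $S$ of at most $k$ bits with probability at most $N^{-\eps|S|}$ has polynomially small covariance with every Boolean function. The same method shows that every balanced property of Cayley tournaments on $\F_3^D$, and every balanced affine-invariant property of Boolean functions, needs $N^{1-o(1)}$ queries.
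    \item Suppose a rule that ignores vertex names approves at most $m$ shortlists of $k$ vertices in an $n$-vertex tournament, where $k$ is fixed. For $\eps\le 1$, an algorithm with $n^{2-\eps}$ queries finds one with probability at most $m\cdot n^{-\eps k+o(1)}$. The exponent is optimal for $\eps<1$. Hence any such rule that approves only polynomially many rankings needs $n^{2-o(1)}$ queries.
\end{itemize}
The $o(1)$ cannot be dropped from the tournament bound: a strong king, which costs $\Theta(n^2)$ queries in the worst case, can be found in a random tournament with $O(n^2/\log n)$ queries. All our lower bounds come from one theorem, which turns bounds on query probabilities that hold on average over the input into bounds that hold for almost every input.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{s:introduction}

A tournament records the outcome of a round robin, with one directed edge for each pair of players. Since it need not have an undefeated player, many weaker notions of a winner have been proposed. Landau~\cite{Lan53} showed that there is always a \emph{king}, which reaches all other vertices in at most two steps. Ho and Chang~\cite{HC03} proposed the more selective \emph{strong kings}. These are the vertices that lose to no vertex of larger out-degree.

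In the query model, an algorithm pays one unit to learn the direction of an edge. A randomized algorithm can find a king with $O(n)$ queries~\cite{MPSS24}. In contrast, Ismaili Alaoui and Mande~\cite{IAM25} proved that a strong king costs $\Theta(n^2)$ queries, by hiding a reversed edge in a rotational tournament. Lower bounds are also known for other specific notions~\cite{MD}, and for quantum algorithms~\cite{AK26}. We ask how much of this hardness is forced by fairness alone, and whether it persists on typical inputs.

The most basic form of fairness is \emph{neutrality}: renaming the players renames the winners accordingly. An algorithm for a neutral rule may begin by renaming the players at random. If it makes few queries, it is then unlikely to read any particular edge of a random tournament. However, this probability is averaged over the input. For each individual input, the algorithm might be drawn to the same few edges whatever its coins say. This does happen with smaller symmetry groups. Using pointer chasing, Benjamini, Schramm and Wilson~\cite{BSW05} computed a balanced function of $N$ bits while reading each bit with probability $N^{-1/2+o(1)}$.

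Our first main result says that it cannot happen when sets of constant size are as unlikely to be read as under sparse random sampling. The result assumes no symmetry or monotonicity. Below, $Q$ is the set of bits that the tree reads.

\begin{theorem}\label{thm:main1}
For all $\eps,\eta,C>0$ and every positive integer $j$, there are $k$ and $N_0$ such that the following holds for $N\ge N_0$ and $\delta=N^{-\eps}$. Suppose a randomized decision tree with outputs in $[0,1]$, run on a uniformly random $x\in\pmo^N$, satisfies
\[
\Pr[S\subseteq Q]\le \delta^{|S|}\qquad\text{whenever } |S|\le k.
\]
Then:
\begin{enumerate}
\item for all but an $N^{-C}$ fraction of inputs $x$, we have $\Pr[S\subseteq Q\mid x]\le N^\eta\delta^{|S|}$ whenever $|S|\le j$;
\item the expected output given $x$ has variance at most $N^\eta\delta$.
\end{enumerate}
\end{theorem}

The example of~\cite{BSW05} satisfies the hypothesis for every $k<1/(2\eps)$, so $k$ has to grow as $\eps$ decreases. Our second result applies the method to linear symmetry. A Cayley tournament on $\F_3^D$ is one that is invariant under translations. It is described by $N=(3^D-1)/2$ bits, and all its vertices are strong kings.

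\begin{theorem}\label{thm:main2}
Fix $\eps\in(0,1)$. Let $f$ be the indicator of an isomorphism-invariant property of Cayley tournaments on $\F_3^D$, or of an affine-invariant property of functions $\F_2^D\to\pmo$. Let $N$ be the number of input bits. On a uniformly random input, the output bit of an algorithm with at most $N^{1-\eps}$ queries has covariance at most $N^{-\eps/2+o(1)}$ with $f$.
\end{theorem}

For unrestricted tournaments, the hypothesis of Theorem~\ref{thm:main1} can fail, because an algorithm may read all the edges at a vertex. Our third result overcomes this. A \emph{$k$-rule} assigns to each tournament a family of approved sets of $k$ vertices.

\begin{theorem}\label{thm:main3}
Fix $\eps\in(0,1]$ and a positive integer $k$, and let $\cS$ be a neutral $k$-rule. Suppose an algorithm makes at most $n^{2-\eps}$ queries to a uniformly random $n$-vertex tournament $T$ and outputs a $k$-set $S$. Then, for every $m\ge1$,
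\[
\Pr\bigl[S\in\cS(T)\text{ and }|\cS(T)|\le m\bigr]\le m\cdot n^{-\eps k+o(1)}.
\]
\end{theorem}

For $\eps<1$ the exponent is optimal (Proposition~\ref{prop:tight}). Thus a rule for single winners can save a polynomial factor in queries by approving polynomially many of them. A rule that ranks all the players has no such trade-off.

\begin{corollary}\label{cor:rankings}
Fix $\eps\in(0,1]$ and $C>0$. Suppose a neutral rule approves at most $n^C$ rankings of the vertices on a $1-o(1)$ fraction of tournaments. On a uniformly random tournament, an algorithm with $n^{2-\eps}$ queries finds an approved ranking with probability $o(1)$.
\end{corollary}

The closest earlier tool is the revealment theorem of Schramm and Steif~\cite{SS10}, which controls Fourier weight at degrees below $1/\delta$. Theorem~\ref{thm:main1} controls all degrees. For monotone transitive functions, O'Donnell, Saks, Schramm and Servedio~\cite{OSSS05} proved an $\Omega(N^{2/3})$ lower bound. For monotone graph properties, Sun~\cite{Sun26} recently proved a worst-case bound of $\Omega(n^{3/2})$. Our bounds do not need monotonicity, but they concern the uniform distribution and do not settle the worst-case problem for monotone properties. Adaptive search for one particular rare structure, a large clique, is studied in~\cite{FGNRT20,Clique26}.

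Our proof reveals the input to the analyst in a constant number of stages, each leaving a polynomially smaller fraction of the bits random. The information gained in one stage amounts to reweighting the input by the square of a low-degree polynomial. We expand this polynomial according to how often the algorithm hits each monomial. Hits are rare by the bound from the previous stage, so the reweighting changes little. Tracking a polynomial along a run comes from~\cite{SS10}. Counting hits is in the spirit of Zhandry's recording method~\cite{Zha19}, and of Tal's level-by-level analysis of decision trees~\cite{Tal20}.

\subsection{Organization of the Paper}
Section~\ref{s:preliminaries} fixes notation and defines the models. Section~\ref{s:transfer} proves the transfer theorem, Theorem~\ref{thm:transfer}, which is our main technical contribution. Section~\ref{s:lowerbounds} derives the results above and returns to strong kings. Section~\ref{s:conclusion} lists what remains open.

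\section{Preliminaries}
\label{s:preliminaries}

\subsection{Basic Concepts and Notation}

Inputs are uniformly random elements of $\pmo^U$, where $|U|=N$. We write $F=\sum_{H\subseteq U}\widehat F(H)\chi_H$ for the Fourier expansion~\cite{OD14}, $\|F\|$ for the $L^2$ norm, and $\Inf(F)=\sum_H|H|\widehat F(H)^2$. For $B\subseteq U$, the operator $\E_B$ averages over the variables in $B$. The operator $D_B=1-\E_B$ keeps exactly the monomials that meet $B$. \emph{Noise of rate $\nu$} resamples each variable independently with probability $\nu$.

Asymptotic statements refer to an arbitrary sequence of instances with $N\to\infty$. Implicit constants may depend on every parameter that is called constant. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every constant $C$.

\begin{defi}[Stochastic domination]
We write $X\prec Y$ if $\Pr[X>N^\eta Y]$ is negligible for every constant $\eta>0$. For a family of such statements, the bound is required to be uniform over the family.
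\end{defi}

This standard relation is transitive. Suppose that $0\le X\le 1$ and that $\theta\ge N^{-O(1)}$ is deterministic. Then $X\prec\theta$ holds if and only if $\|X\|_r\le N^{o(1)}\theta$ for every constant $r$. In particular, it is preserved when $X$ is replaced by a conditional expectation.

\subsection{Tournaments and Rules}

We encode a tournament by $N=\binom n2$ variables, with $x(u,v)=-x(v,u)=1$ when $u\to v$. The \emph{score} $d^+(v)$ is the out-degree of $v$, and the \emph{star} of $v$ is the set of pairs that contain $v$. A rule $\cS$ is \emph{neutral} if $\cS(\pi T)=\pi\cS(T)$ for every permutation $\pi$ of the vertices.

In the original definition~\cite{HC03}, a strong king $v$ has more length-$2$ paths to $u$ than from $u$, for each $u$ with $u\to v$. The difference between these two counts is $d^+(v)-d^+(u)+1$, which gives the description in the introduction.

\subsection{Decision Trees and Block Trees}

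We use decision trees that may read several variables in one step.

\begin{defi}[Block tree]
Let $\cL$ be a set of $N^{O(1)}$ \emph{labels}, where each label $\ell$ has a \emph{cell} $C_\ell\subseteq U$. In each step, a \emph{block tree} uses the answers so far to choose an unused label $\ell$. It then reads the \emph{block} of all unread variables in $C_\ell$, which may be empty. We write $\Lambda$ for the set of labels used. A randomized block tree is a distribution over block trees.
\end{defi}

An ordinary decision tree is the case $\cL=U$ and $C_e=\{e\}$. For $\kappa\subseteq\cL$, put $D_\kappa=\prod_{\ell\in\kappa}D_{C_\ell}$.

The next lemma turns bounds for individual inputs into variance bounds. It applies the level-one argument of~\cite{OS07,SS10} to random restrictions.

\begin{lemma}\label{lem:variance}
Let $P(x)$ be the expected output of a randomized decision tree with outputs in $[0,1]$. Then $\Var P\le O(\log N)\cdot\E_x\bigl[\max_e\Pr[e\in Q\mid x]\bigr]$.
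\end{lemma}

\begin{proof}
Fix the coins and let $h$ be the output. Its martingale along the run gives $h=\E h+\sum_e a_ex_e$, where $a_e$ is determined before $e$ is read and is zero if $e$ is never read. We have $\widehat h(\{e\})=\E a_e$ and $\sum_e\E a_e^2\le1$. Averaging over the coins and applying Cauchy--Schwarz gives $\sum_e\widehat P(\{e\})^2\le\max_e\Pr[e\in Q]$.

Let $R$ contain each variable independently with probability $2^{-i}$. Apply the last inequality after fixing the variables outside $R$, and average. This gives
\[
\sum_H\widehat P(H)^2\Pr[|H\cap R|=1]\le \E_x\bigl[\max_e\Pr[e\in Q\mid x]\bigr].
\]
For each nonempty $H$, some $i\in\{0,\dots,\lceil\log_2N\rceil\}$ satisfies $2^{-i}|H|\in(1/2,1]$. For this $i$, the probability on the left is at least $1/6$. Sum over $i$.
\end{proof}

\section{From Average Inputs to Almost All Inputs}
\label{s:transfer}

\subsection{Reweighting by a Low-Degree Polynomial}

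Fix a deterministic block tree and run it on $x$. Let $B_1,B_2,\dots$ be its blocks, padded with empty blocks to a common length, and put $Q_t=B_1\cup\dots\cup B_t$. Let $h_t(H)$ count the blocks among $B_1,\dots,B_t$ that meet $H$. For a function $F$ and an independent uniform input $\xi$, define
\[
F_t^j(\xi)=\sum_{H:\,h_t(H)=j}\widehat F(H)\,\chi_{H\cap Q_t}(x)\,\chi_{H\setminus Q_t}(\xi).
\]
We omit $t$ at the end of the run. Separating the monomials that meet $B_t$ from the rest gives, for $j\ge1$,
\begin{equation}\label{eq:recursion}
F_t^j=\E_{B_t}F_{t-1}^j+Z_t,\qquad Z_t=\bigl(D_{B_t}F_{t-1}^{j-1}\bigr)\big|_{\xi_{B_t}=x_{B_t}}.
\end{equation}
The term $Z_t$ has mean zero over $x_{B_t}$. The following inequality lets us use this in the presence of a weight.

\begin{lemma}\label{lem:step}
Let $w\ge0$ and $Z$ be bounded random variables with $\E Z=0$, and let $m\in\mathbb R$ and $0<\gamma\le1/2$. Put $u=w^{1-\gamma}$ and $\bar u=(\E w)^{1-\gamma}$. Then
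\[
\E[u(m+Z)^2]\le \bar u m^2+\frac3\gamma\,\E[(u+\bar u)Z^2].
\]
\end{lemma}

\begin{proof}
By scaling, assume $\E w=1$. Put $a=1/(1-\gamma)\in(1,2]$ and $Y=\E[(u-1)^2/(1+u)]$. Taylor's theorem gives
\[
u^a\ge1+a(u-1)+\frac{a(a-1)}2\cdot\frac{(u-1)^2}{1+u}.
\]
Since $\E u^a=1$, we get $\E u\le1-\gamma Y/2$. By Cauchy--Schwarz,
\[
2m\,\E[uZ]=2m\,\E[(u-1)Z]\le \frac{\gamma Y}2m^2+\frac2\gamma\,\E[(1+u)Z^2].
\]
Adding $m^2\E u$ and $\E[uZ^2]$ proves the lemma.
\end{proof}

A \emph{weight} is a function $w\in[0,1]$ of the leaf reached and of the coordinates of $\xi$ outside the set $Q$ read at that leaf. For $I\subseteq\cL$, the \emph{$I$-run} reads the blocks with labels in $I$ from $\xi$, and all other blocks from $x$. Let $w_{\kappa,I}(\xi)$ be the expectation over $x$ of $w\cdot\one[\kappa\subseteq\Lambda]$ in the $I$-run.

\begin{lemma}\label{lem:few}
For every weight $w$, every $j\ge0$ and every $0<\gamma\le1/2$,
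\[
\E\bigl[w\,(F^j)^2\bigr]\le j!\Bigl(\frac{18}\gamma\Bigr)^j\sum_{|\kappa|=j}\ \sum_{I\subseteq\kappa}\E_\xi\Bigl[(D_\kappa F)^2\,w_{\kappa,I}^{(1-\gamma)^j}\Bigr].
\]
\end{lemma}

\begin{proof}
We use induction on $j$, for all trees, functions and weights at once. For $j=0$, we have $(F^0)^2=(\E_QF)^2\le\E_Q(F^2)$. As $w$ does not depend on $\xi_Q$, the claim follows.

Let $j\ge1$. Let $w_t$ be the conditional expectation of $w$ given $\xi$ and the first $t$ steps, and put $u_t=w_t^{1-\gamma}$. Neither $u_{t-1}$ nor $u_t$ depends on $\xi_{Q_t}$. Apply Lemma~\ref{lem:step} to~\eqref{eq:recursion}, given $\xi$ and the first $t-1$ steps. Then remove $\E_{B_t}$ by Jensen's inequality. We obtain
\[
\E[u_t(F_t^j)^2]\le\E[u_{t-1}(F_{t-1}^j)^2]+\frac3\gamma\,\E[(u_t+u_{t-1})Z_t^2].
\]
Since $F_0^j=0$ and $w\le w^{1-\gamma}$, it follows that
\begin{equation}\label{eq:sum}
\E[w(F^j)^2]\le\frac3\gamma\sum_t\E[(u_t+u_{t-1})Z_t^2].
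\end{equation}

The $t$th summand does not involve $\xi_{B_t}$, so we may substitute $\xi_{B_t}$ for $x_{B_t}$ in it. Let $\tilde u_t$ be the result of this substitution in $u_t$. By concavity, $\E_{B_t}\tilde u_t\le u_{t-1}$. Suppose that step $t$ has label $\ell$, and put $G=(D_{C_\ell}F)_{t-1}^{j-1}$. Every monomial that meets $B_t$ also meets $C_\ell$, so the substitution turns $Z_t$ into $G-\E_{B_t}G$. The square of this is at most $2G^2+2\E_{B_t}(G^2)$. Therefore
\begin{equation}\label{eq:swap}
\E[(u_t+u_{t-1})Z_t^2]\le6\,\E[(\tilde u_t+u_{t-1})G^2].
\end{equation}

Now group the steps by their labels. Let $\cT_\ell$ be the tree stopped just before it uses $\ell$. Both $u_{t-1}$ and $\tilde u_t$ are weights for $\cT_\ell$, where we set them to zero on runs that never use $\ell$. Apply the induction hypothesis to $\cT_\ell$, the function $D_{C_\ell}F$ and each of these weights. Only sets $I\subseteq\kappa$ with $\ell\notin\kappa$ contribute. Labels are not repeated, so once all of $\kappa$ has been used, the rest of the $I$-run reads from $x$. Jensen's inequality thus gives
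\[
(u_{t-1})_{\kappa,I}\le w_{\kappa\cup\{\ell\},\,I}^{1-\gamma},\qquad
(\tilde u_t)_{\kappa,I}\le w_{\kappa\cup\{\ell\},\,I\cup\{\ell\}}^{1-\gamma}.
\]
Each pair of sets on the right arises from at most $j$ choices of $\ell$. Together with~\eqref{eq:sum} and~\eqref{eq:swap}, this completes the induction.
\end{proof}

Next we bound all monomials with at least $K$ hits in terms of those that are just receiving their $K$th hit. This is where the degree matters.

\begin{lemma}\label{lem:many}
Let $F$ have degree at most $d$, let $K\ge1$, and put $G_t=\sum_{j\ge K}F_t^j$. At the end of the run,
\[
\E\|G\|^2\le4d\sum_t\E\bigl\|D_{B_t}F_{t-1}^{K-1}\bigr\|^2,
\]
where norms are taken over $\xi$.
\end{lemma}

\begin{proof}
Put $A_t=D_{B_t}F_{t-1}^{K-1}$ and $Y_t=D_{B_t}G_{t-1}+A_t$. Then $G_t$ is obtained from $\E_{B_t}G_{t-1}+Y_t$ by fixing the variables in $B_t$ at random. This preserves the expected squared norm, and it lowers the degree of every monomial of $Y_t$. Hence
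\begin{align*}
\E\|G_t\|^2-\E\|G_{t-1}\|^2&=\E\bigl[\|Y_t\|^2-\|Y_t-A_t\|^2\bigr]\le2\,\E\bigl[\|Y_t\|\|A_t\|\bigr],\\
\E\Inf(G_t)-\E\Inf(G_{t-1})&\le\E\bigl[\Inf(Y_t)-\Inf(Y_t-A_t)-\|Y_t\|^2\bigr]\\
&\le\E\bigl[2d\|Y_t\|\|A_t\|-\|Y_t\|^2\bigr].
\end{align*}
Let $y^2=\sum_t\E\|Y_t\|^2$ and $a^2=\sum_t\E\|A_t\|^2$, and note that $G_0=0$. Summing the second estimate gives $y\le2da$. Summing the first gives $\E\|G\|^2\le2ya\le4da^2$.
\end{proof}

For a randomized block tree, let $p_{\kappa,I}(\xi)$ be the probability, over $x$ and the coins, that $\kappa\subseteq\Lambda$ in the $I$-run.

\begin{lemma}[Reweighting]\label{lem:tilt}
Let $F$ have degree at most $d$, let $K\ge1$ be constant, and let $0<\gamma\le1/(2K)$. For every randomized block tree and every $\kappa_0\subseteq\cL$,
\begin{align*}
\E\bigl[\one[\kappa_0\subseteq\Lambda]F(x)^2\bigr]\le O(\gamma^{-K})\Biggl(&\sum_{|\kappa|<K}\sum_{I\subseteq\kappa}\E\Bigl[(D_\kappa F)^2p_{\kappa_0\cup\kappa,I}^{1-K\gamma}\Bigr]\\
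&+d\sum_{|\kappa|=K}\sum_{I\subseteq\kappa}\E\Bigl[(D_\kappa F)^2p_{\kappa,I}^{1-K\gamma}\Bigr]\Biggr).
\end{align*}
\end{lemma}

\begin{proof}
By concavity, it suffices to treat a deterministic tree. Given the leaf, $F(x)$ has the same distribution as $\sum_{j<K}F^j(\xi)+G(\xi)$. Apply Cauchy--Schwarz to these $K+1$ terms. For $j<K$, use Lemma~\ref{lem:few} with $w=\one[\kappa_0\subseteq\Lambda]$, and note that $(1-\gamma)^j\ge1-K\gamma$.

For $G$, drop the indicator and use Lemma~\ref{lem:many}. If step $t$ has label $\ell$, then $\|D_{B_t}F_{t-1}^{K-1}\|\le\|(D_{C_\ell}F)_{t-1}^{K-1}\|$. For each $\ell$, apply Lemma~\ref{lem:few} with $j=K-1$ to $\cT_\ell$ and $D_{C_\ell}F$, taking as the weight the indicator that $\ell$ is the next label.
\end{proof}

We will reweight by powers of a smoothed function. These have low degree up to a small error.

\begin{lemma}\label{lem:powers}
Let $g$ be obtained from a function $p$ with values in $[0,1]$ by applying noise of rate $\nu$. For constant positive integers $s,m$ and for $d\ge m$, the Fourier weight of $g^s$ above degree $d$ is $O((\nu d)^{-m})$.
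\end{lemma}

\begin{proof}
Define $A_m(g)=\max_x\sum_{|L|=m}(\partial_Lg(x))^2$, where $\partial_L$ differentiates the multilinear polynomial in the variables of $L$. We have $g(x)=p((1-\nu)x)$. Consider the product measure on the cube with mean $(1-\nu)x$, in which every coordinate has variance $v\ge\nu$. The Fourier coefficient of $p$ at $L$ for this measure is $v^{|L|/2}(\partial_Lp)((1-\nu)x)$. Parseval's identity therefore gives $A_m(g)\le\nu^{-m}$.

Let $x^L$ be $x$ with the variables in $L$ flipped. Put $\Delta_eg(x)=g(x^{\{e\}})-g(x)$, so that $|\Delta_Lg|=2^{|L|}|\partial_Lg|$. The product rule is
\[
\Delta_L(g_1g_2)(x)=\sum_{L'\subseteq L}\Delta_{L'}g_1(x)\,\Delta_{L\setminus L'}g_2(x^{L'}).
\]
It implies $A_m(g_1g_2)\le2^m\sum_{i=0}^mA_i(g_1)A_{m-i}(g_2)$, and so $A_m(g^s)=O(\nu^{-m})$. The lemma follows from $\sum_H\binom{|H|}m\widehat{g^s}(H)^2\le A_m(g^s)$.
\end{proof}

\subsection{The Transfer Theorem}

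An $I$-run takes its answers from two inputs. Our induction must therefore allow some answers to be replaced by coin flips.

Give each label a \emph{shadow} $S_\ell$ with $C_\ell\subseteq S_\ell\subseteq U$, and put $S_\lambda=\bigcup_{\ell\in\lambda}S_\ell$ for $\lambda\subseteq\cL$.

\begin{defi}[Test]
A \emph{test} is a triple $(\lambda,M,\kappa)$ with $\kappa\subseteq\lambda\subseteq\cL$ and $M\subseteq S_\lambda\times\cL$. Its size is $|\lambda|$, and $M$ is its \emph{mask}. Let $y$ be an independent uniform input. In the masked run, a variable $e$ read in a step with label $\ell$ is answered by $y_e$ if $(e,\ell)\in M$, and by $x_e$ otherwise. Put $P_{M,\kappa}(x)=\Pr[\kappa\subseteq\Lambda\mid x]$ for this run.
\end{defi}

Let $\cK_j(H)$ be the family of sets of $j$ labels whose cells all meet $H$.

\begin{defi}[Admissible bound]
A function $\wt$ on sets of labels, with $N^{-O(|\kappa|)}\le\wt(\kappa)\le1$, is \emph{admissible} if there is a constant $\beta>0$ with the following property. Whenever $\kappa_0\subseteq\lambda$ have constant size and $H\subseteq U\setminus S_\lambda$ has at most $N^{3\beta}$ elements:
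\begin{itemize}
\item[(A1)] $\sum_{\kappa\in\cK_j(H)}\wt(\kappa_0\cup\kappa)=O(\wt(\kappa_0))$ for every constant $j$;
\item[(A2)] $\sum_{\kappa\in\cK_K(H)}\wt(\kappa)=O(N^{-c_K})$ for every constant $K$, where $c_K$ is a fixed sequence tending to infinity.
\end{itemize}
\end{defi}

\begin{theorem}[Transfer]\label{thm:transfer}
Fix a randomized block tree and an admissible $\wt$. Suppose that $\E_{U\setminus S_\lambda}P_{M,\kappa}\prec\wt(\kappa)$ for the tests of each constant size. Then $P_{M,\kappa}\prec\wt(\kappa)$ for the tests of each constant size.
\end{theorem}

\begin{proof}
Let $R\subseteq U$ contain each variable independently with probability $\rho$. Write $\Phi(\rho)$ for the statement that
\[
\E_{R\setminus S_\lambda}P_{M,\kappa}\prec\wt(\kappa)
\]
for the tests of each constant size, where probability is taken over $R$ and $x$. The hypothesis is $\Phi(1)$. We show that $\Phi(\rho)$ implies $\Phi(\rho N^{-\beta})$. After a constant number of steps, $R$ is empty with probability at least $1/2$, which proves the theorem.

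Assume $\Phi(\rho)$ and fix a test $(\lambda,M,\kappa_0)$. Put
\[
p=P_{M,\kappa_0},\quad \theta=\wt(\kappa_0),\quad R'=R\setminus S_\lambda,\quad \nu=N^{-2\beta},\quad d=N^{3\beta}.
\]
Let $\cN$ apply noise of rate $\nu$ to the variables in $R'$, and put $g=\cN p$.

\medskip\noindent\emph{Step 1: $g\prec\theta$.}
Fix a positive integer $s$. Form a function $F$ on $\pmo^{R'}$ from $g^s$ as follows. Fix the variables outside $R'$ according to $x$, and independently freeze each variable of $R'$, with probability $\nu$, to a fresh random value. Since $\cN$ is self-adjoint,
\[
\E g^{2s+1}=\E[p\,\cN(g^{2s})]=\E[pF^2],\qquad \E\|F\|^2=\E g^{2s}.
\]
Let $F_{\mathrm{low}}$ be the part of $F$ of degree at most $d$. Random freezing does not increase the expected weight above degree $d$. By Lemma~\ref{lem:powers}, $\E\|F-F_{\mathrm{low}}\|^2$ is therefore negligible, and it suffices to bound $\E[pF_{\mathrm{low}}^2]$.

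Given the variables outside $R'$, the masked run is a randomized block tree on $R'$. Apply Lemma~\ref{lem:tilt} to it, with $\gamma=1/\log N$ and a constant $K$ for which $dN^{-c_K}\le\theta$. To bound the probabilities in that lemma, take $I\subseteq\kappa$ with $|\kappa|\le K$, and put
\[
\lambda'=\lambda\cup\kappa,\qquad M'=M\cup\{(e,\ell):e\in R'\cap S_\kappa,\ \ell\notin I\}.
\]
Let $\kappa'$ be either $\kappa$ or $\kappa_0\cup\kappa$. Then $p_{\kappa',I}(\xi)$ equals $\E_{R\setminus S_{\lambda'}}P_{M',\kappa'}$, evaluated at the input that is $\xi$ on $R'$ and $x$ elsewhere. Indeed, both experiments answer a variable of $R'$ from $\xi$ if its step has a label in $I$, and by a fresh coin otherwise. The mask $M'$ depends only on $R\cap S_{\lambda'}$, which is independent of $R\setminus S_{\lambda'}$ and of the input. Thus $\Phi(\rho)$ gives $p_{\kappa',I}\prec\wt(\kappa')$.

Fix $\eta>0$. The events $p_{\kappa',I}>N^\eta\wt(\kappa')$ make a negligible total contribution. This is because there are polynomially many of them, each has negligible probability, and
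\[
(D_\kappa F_{\mathrm{low}})^2\le2\cdot4^K+2\bigl(D_\kappa(F-F_{\mathrm{low}})\bigr)^2.
\]
Outside these events, $p_{\kappa',I}^{1-K\gamma}=O(N^\eta\wt(\kappa'))$ by the choice of $\gamma$. Moreover,
\[
\sum_{|\kappa|=j}\|D_\kappa F_{\mathrm{low}}\|^2\wt(\kappa')=\sum_{|H|\le d}\widehat F(H)^2\sum_{\kappa\in\cK_j(H)}\wt(\kappa').
\]
Using (A1) for $j<K$ and (A2) for $j=K$, we conclude that
\[
\E g^{2s+1}\le N^{\eta+o(1)}\,\theta\,\E g^{2s}+\text{(negligible)}.
\]
Since $\E g^{2s}\le\|g\|_{2s+1}^{2s}$, this gives $\|g\|_{2s+1}\le N^{\eta+o(1)}\theta$. As $s$ and $\eta$ were arbitrary, $g\prec\theta$.

\medskip\noindent\emph{Step 2: from noise to restrictions.}
Let $R''$ keep each element of $R'$ independently with probability $N^{-\beta}$. It remains to show that $\E_{R''}p\prec\theta$. For a constant $m$, write
\[
\E_{R''}p=\E_{R''}\bigl(1-(1-\cN)^m\bigr)p+\E_{R''}(1-\cN)^mp.
\]
Fix $r\ge2$. The first term has $L^r$ norm at most $2^m\|g\|_r\le N^{o(1)}\theta$. In the second term, a monomial with $i$ variables in $R'$ is multiplied by at most $(\nu i)^m$, and it survives $\E_{R''}$ with probability $(1-N^{-\beta})^i$. The second moment of this term is thus at most
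\[
\max_i\,(\nu i)^{2m}(1-N^{-\beta})^i=O(N^{-2\beta m}).
\]
The term is also bounded by $2^m$. Hence its $L^r$ norm is $O(\theta)$ when $m$ is a large enough constant.
\end{proof}

\section{Lower Bounds}
\label{s:lowerbounds}

To apply Theorem~\ref{thm:transfer}, we choose labels and an admissible bound, and then check the hypothesis. This is quick in the first two applications and takes more work for tournaments.

\subsection{General Decision Trees}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
If the theorem failed, there would be a sequence of counterexamples with $k,N\to\infty$. Along this sequence, take $\cL=U$, $C_e=S_e=\{e\}$ and $\wt(\kappa)=\delta^{|\kappa|}$. With $\beta=\eps/4$, we have $|\cK_j(H)|\delta^j\le N^{-\eps j/4}$, so $\wt$ is admissible.

For a test $(\lambda,M,\kappa)$, the value $\E_{U\setminus\lambda}P_{M,\kappa}$ is an average of probabilities of the event $\kappa\subseteq Q$, each conditioned on an assignment to $\lambda$. It is therefore at most $2^{|\lambda|}\delta^{|\kappa|}$. Theorem~\ref{thm:transfer}, with the empty mask, gives $\Pr[S\subseteq Q\mid x]\prec\delta^{|S|}$ for sets of constant size. A union bound now gives the first conclusion for large $N$, and Lemma~\ref{lem:variance} gives the second. This contradicts the choice of the sequence.
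\end{proof}

\subsection{Cayley Tournaments and Affine Symmetry}

A Cayley tournament on $\F_3^D$ is given by a function $x:\F_3^D\setminus\{0\}\to\pmo$ with $x(-a)=-x(a)$, where $u\to v$ when $x(v-u)=1$. There is one variable for each pair $\{a,-a\}$. Composing $x$ with an invertible linear map gives an isomorphic tournament.

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Put $\delta=N^{-\eps}$. In the Cayley case, let $A$ be a uniformly random invertible linear map, and let the \emph{rank} of a set of variables be the dimension of its span. In the affine case, let $A$ be a uniformly random invertible affine map, and let the rank be the largest size of an affinely independent subset. In both cases, a set of rank $r$ spans at most $3^r$ variables.

Run the algorithm on $x\circ A$. This does not change its covariance with $f$. The input $x\circ A$ is uniform and independent of $A$, so the positions that the algorithm queries in it are independent of $A$. The map $A^{-1}$ sends an independent $r$-tuple of points to a uniformly random independent $r$-tuple. Hence a set of variables of $x$ of constant rank $r$ is read with probability $O(\delta^r)$.

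Use singleton cells and shadows, and put $\wt(\kappa)=\delta^{\operatorname{rank}(\kappa)}$ and $\beta=\eps/4$. There are $O(N^{3\beta i})$ sets $\kappa\in\cK_j(H)$ that increase the rank of $\kappa_0$ by $i$: after choosing $i$ elements that do so, the remaining elements lie in a span of constant size. This proves (A1). It also proves (A2), because a set of $K$ variables has rank at least $\log_3K$.

The hypothesis of Theorem~\ref{thm:transfer} follows as in the previous proof. We obtain $\Pr[e\in Q\mid x]\prec\delta$. By Lemma~\ref{lem:variance}, the expected output has variance at most $N^{-\eps+o(1)}$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Shortlists and Rankings in Tournaments}

Fix an algorithm as in Theorem~\ref{thm:main3}, and a constant $0<\alpha\le\eps/2$. Put
\[
\delta=n^{-\eps},\qquad \tau=n^{-\alpha},\qquad \mu=\delta/\tau\le\tau.
\]

\begin{construction}\label{con:tree}
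The labels are the vertices and the pairs of vertices. A vertex has its star as both cell and shadow. A pair $e$ has cell $\{e\}$, and its shadow is the union of the stars of its endpoints.

Call the vertex names used by the algorithm \emph{positions}. Choose a uniformly random bijection $\pi$ from positions to vertices, and simulate the algorithm through $\pi$. When it asks for an unread pair, use that pair's label. As soon as a vertex lies in $\lceil\tau n\rceil$ used pair labels, \emph{open} it by using its vertex label. At the end, open each output vertex that is still unopened.
\end{construction}

This tree uses at most $\delta n^2$ pair labels and opens $O(\mu n)$ vertices. Each vertex lies in $O(\tau n)$ used pair labels.

Let $V(\kappa)$ be the set of vertices that appear in the labels of $\kappa$, and view the pair labels as edges of a graph on $V(\kappa)$. If this graph has $v$ vertices and $c$ components, put
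\[
\wt(\kappa)=\mu^c\tau^{v-c}\le\tau^v.
\]
This bound is admissible. To see this, choose $\beta$ with $N^{3\beta}\le\tau^{-1/2}$. There are $O(\tau^{-v/2})$ sets $\kappa\in\cK_j(H)$ on $v$ vertices, and necessarily $v\ge\sqrt j$. Their total weight is thus $O(\tau^{\sqrt j/2})$. Since $H$ avoids $S_\lambda$, these sets are vertex-disjoint from $\kappa_0$, so $\wt(\kappa_0\cup\kappa)=\wt(\kappa_0)\wt(\kappa)$. Both (A1) and (A2) follow.

It remains to check the hypothesis of Theorem~\ref{thm:transfer}. Fix a test $(\lambda,M,\kappa)$ of constant size and put $W=V(\lambda)$. All runs below are masked. For $J\subseteq W$, let $\cG_J$ consist of the values of $x$ and $y$ on the pairs that meet $J$. It suffices to prove
\begin{equation}\label{eq:base}
\Pr[\kappa\subseteq\Lambda\mid\cG_W]\prec\wt(\kappa).
\end{equation}
We may assume that no pair inside $W$ is masked. Indeed, each pair is read at most once, so every run agrees with a run in which these pairs are unmasked and have some fixed assignment. There are $O(1)$ assignments, each of constant probability.

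Call $\cG_J$ \emph{typical} if, for every $b\in\pmo^J$, at least $n/4^{|J|+1}$ vertices $v\notin W$ satisfy $x(u,v)=y(u,v)=b_u$ for all $u\in J$. This fails with negligible probability. We say that an event or random set \emph{names only} $W'$ if it is a function of the sequence of labels that commutes with all vertex permutations fixing $W'$ pointwise.

\begin{lemma}\label{lem:exchange}
Let $\cG_J$ be typical, and let $v_1,\dots,v_i\in W\setminus J$ be distinct. Suppose that an event $\cE$ and a random set $Y$ of at most $\theta n^i$ vertex $i$-tuples name only $W\setminus\{v_1,\dots,v_i\}$. Then
\[
\Pr[\cE\text{ and }(v_1,\dots,v_i)\in Y\mid\cG_J]\le O(\theta)\Pr[\cE\mid\cG_J].
\]
\end{lemma}

\begin{proof}
Given $\cG_J$, the answers on pairs that avoid $J$ are fresh coins, whatever the mask. For each $v_a$, typicality gives $\Omega(n)$ vertices outside $W$ whose answers towards $J$ are always the same as those of $v_a$. Since $\pi$ is uniform, swapping $v_a$ with such a vertex preserves the distribution of the sequence of labels. The probability on the left is therefore the same for $\Omega(n^i)$ tuples. Its sum over these tuples is at most $\theta n^i\Pr[\cE\mid\cG_J]$.
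\end{proof}

We also need to remove the conditioning on a star that has not yet been opened. For this we use hypercontractivity of the erasure channel; see~\cite{NW16} for the binary case. A crude form suffices, and we give a proof.

\begin{lemma}\label{lem:erasure}
Fix $1<s\le2\le r$, and let $\zeta>0$ be small enough in terms of $r$ and $s$. Let $\omega$ have independent coordinates, each uniform on four values. Let $Z$ contain each coordinate independently with probability $\zeta$. Then every function $h$ of $(Z,\omega_Z)$ satisfies $\|\E[h\mid\omega]\|_r\le\|h\|_s$.
\end{lemma}

\begin{proof}
Since $r\ge s$, the inequality tensorizes by Minkowski's integral inequality, so consider one coordinate. Put $m=\E h$. Each unerased value has probability $\zeta/4$, and hence
\[
\|\E[h\mid\omega]-m\|_r\le2\zeta(4/\zeta)^{1/s}\|h-m\|_s.
\]
The inequalities of Ricard and Xu~\cite{RX16} state that every $X$ with mean zero satisfies
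\[
\|m+X\|_r^2\le m^2+(r-1)\|X\|_r^2,\qquad \|m+X\|_s^2\ge m^2+(s-1)\|X\|_s^2.
\]
The claim follows once $4(r-1)\zeta^2(4/\zeta)^{2/s}\le s-1$.
\end{proof}

\begin{lemma}\label{lem:row}
Let $u\in J\subseteq W$. Let $\cE$ be determined by the sequence of labels up to and including the opening of $u$, or by the whole sequence if $u$ is never opened. For every constant $C$,
\[
\Pr[\cE\mid\cG_J]\prec\Pr[\cE\mid\cG_{J\setminus\{u\}}]+n^{-C}.
\]
\end{lemma}

\begin{proof}
Fix a typical $\cG_{J\setminus\{u\}}$. The remaining data in $\cG_J$ are $\omega_v=(x(u,v),y(u,v))$ for $v\notin J$. We generate $\pi$ during the run, and stop just before reading the block in which $u$ is opened.

First choose the positions of $J$. Pairs that avoid $J$ are answered by fresh coins. We \emph{assign} a vertex to any other position when its pair with some $u'\in J$ is first read in a step other than the opening of $u'$. There are $O(\tau n+\mu n)=O(\tau n)$ assignments.

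For $u'\in J\setminus\{u\}$, each vertex $v$ has a fixed answer $b_{u'}(v)$ that it would give in the opening of $u'$. When $u'$ is opened, we sample the answers at unassigned positions from their conditional distribution, without assigning vertices to them. At all times, the restriction of $\pi$ to the unassigned positions is then uniform among the bijections that respect $b_{u'}$ for all opened $u'\in J$. Each assignment therefore picks a uniformly random unused vertex with prescribed bits. By typicality, $\Omega(n)$ vertices are eligible each time.

Make the assignments by rejection sampling from a list of independent uniform vertices outside $J$. Let the length of the list be Poisson with mean $\sqrt\tau\,(n-|J|)$, and abort if the list runs out. By Chernoff bounds, the probability of aborting is negligible, uniformly in $\omega$. The set $Z$ of listed vertices is independent of $\omega$, and it contains each vertex outside $J$ independently with probability $1-e^{-\sqrt\tau}=o(1)$. The simulation consults $\omega$ only at assigned vertices, all of which lie in $Z$. When it stops, complete $\pi$ at random and evaluate $\cE$.

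Let $h(Z,\omega_Z)$ be the conditional probability that the simulation does not abort and $\cE$ holds. Then $\Pr[\cE\mid\cG_J]$ differs negligibly from $\E[h\mid\omega]$, and $\E h\le p:=\Pr[\cE\mid\cG_{J\setminus\{u\}}]$. Lemma~\ref{lem:erasure} gives
\[
\|\E[h\mid\omega]\|_r\le p^{1/s}\le n^{C(1-1/s)}(p+n^{-C}).
\]
Take $s$ close to $1$ and $r$ large, and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main3}]
We first prove~\eqref{eq:base}. We omit the additive terms from Lemma~\ref{lem:row}, which are smaller than $\wt(\kappa)$ for large $C$.

Split the event $\kappa\subseteq\Lambda$ according to the sequence $u_1,\dots,u_a$ of vertices of $W$ that are opened. There are $O(1)$ cases. Fix one, call its event $\cE$, and put $J=\{u_1,\dots,u_a\}$. The event $\cE$ fails as soon as a vertex of $W\setminus J$ is opened. Repeated use of Lemma~\ref{lem:row} therefore gives $\Pr[\cE\mid\cG_W]\prec\Pr[\cE\mid\cG_J]$.

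Let $\cE_i$ be the event that $u_1,\dots,u_i$ are opened in this order. Enlarge $\cE$ by requiring only that $\cE_a$ holds and that the pair labels of a spanning forest of $\kappa$ are used. In a component of $\kappa$ that meets $J$, choose the forest so that each tree contains exactly one vertex of $J$. In any other component, choose a spanning tree; it has an edge, because all vertex labels of $\kappa$ lie in $J$.

Remove leaves outside $J$ one at a time, keeping one last edge in each component that avoids $J$. A leaf must be among the $O(\tau n)$ vertices joined to its neighbor by a used pair label. By Lemma~\ref{lem:exchange}, each removal gives a factor $O(\tau)$. Each last edge must be among at most $\delta n^2$ used pairs, so removing it gives a factor $O(\delta)=O(\mu\tau)$.

We are left with $\Pr[\cE_a\mid\cG_J]$. Apply Lemma~\ref{lem:row} to $u_i$, and then Lemma~\ref{lem:exchange} to the set of opened vertices. This gives
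\[
\Pr[\cE_i\mid\cG_{\{u_1,\dots,u_i\}}]\prec\Pr[\cE_i\mid\cG_{\{u_1,\dots,u_{i-1}\}}]\prec\mu\Pr[\cE_{i-1}\mid\cG_{\{u_1,\dots,u_{i-1}\}}].
\]
So every vertex of $J$ gives a factor $\mu$. As $\mu\le\tau$, a component with $v$ vertices contributes at most $\mu\tau^{v-1}$ in total. This proves~\eqref{eq:base}.

Now apply Theorem~\ref{thm:transfer} with the empty mask and a set $S$ of $k$ vertex labels. All output vertices are opened, so
\[
\Pr[\text{the output is }S\mid T]\prec\mu^k=n^{-(\eps-\alpha)k}.
\]
By a union bound, this holds for all $k$-sets at once. Sum over the at most $m$ sets in $\cS(T)$. Since $\cS$ is neutral and $T$ is uniform, the random renaming does not change the probability in the theorem. Finally, $\alpha$ can be any small positive constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rankings}]
Choose $k>C/\eps$, and replace every ranking by the set of its first $k$ vertices. This gives a neutral $k$-rule. Apply Theorem~\ref{thm:main3} with $m=n^C$.
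\end{proof}

\subsection{Tightness and Strong Kings}

Let $X_a$ be the number of vertices with score at least $a$ in a random tournament. The events that two given vertices have score at least $a$ are negatively correlated, so $\Var X_a\le\E X_a$. For large $n$, consecutive binomial tails between $1/n$ and $1/2$ differ by a factor of at most $2$. Hence, for $1\le K\le n/4$, there is a threshold $a$ with $K\le\E X_a\le2K$ and $\E X_{a-1}\le4K$.

\begin{proposition}\label{prop:tight}
Fix $\eps\in(0,1)$ and $k$, and let $100k\le K\le n^\eps$ and $m=(4K)^k$. There are a neutral $k$-rule and an algorithm with at most $n^{2-\eps}$ queries for which the probability in Theorem~\ref{thm:main3} is $\Omega(mn^{-\eps k})$.
\end{proposition}

\begin{proof}
Choose $a$ as above, and approve every $k$-set of vertices with score at least $a$. By Chebyshev's inequality, $K/2\le X_a\le4K$ with probability at least $1/2$. Read the stars of $\lfloor n^{1-\eps}\rfloor$ random vertices. On this event, at least $k$ of them have score at least $a$ with probability $\Omega((Kn^{-\eps})^k)$.
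\end{proof}

The last proposition shows that the hardness of strong kings~\cite{IAM25} nearly persists on random inputs, though not in full.

\begin{proposition}\label{prop:strong}
On a uniformly random tournament, finding a strong king with probability at least $2/3$ requires $n^{2-o(1)}$ queries, and $O(n^2/\log n)$ queries suffice.
\end{proposition}

\begin{proof}
For the lower bound, choose the threshold $a$ for $K=\ln^2n$. Let $A_v$ be the set of vertices with score at least $a-1$ in $T-v$. With probability $1-o(1)$, we have $|A_v|\ge X_a-1\ge K/3$ for every $v$. The star of $v$ is independent of $A_v$, so the probability that some $v$ with $|A_v|\ge K/3$ beats all of $A_v$ is at most $n2^{-K/3}=o(1)$. Thus, with probability $1-o(1)$, every strong king has score at least $a-1$, and there are at most $\ln^3n$ such vertices. Apply Theorem~\ref{thm:main3} with $k=1$.

For the upper bound, put $b=\sqrt{\ln n/n}$. The average of $x(v,\cdot)$ is at least $b$ with probability $n^{-1/2-o(1)}$. By the variance bound, a vertex of maximum score has average at least $b$ with probability $1-o(1)$.

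Read each star in a random order. At each checkpoint $s_j=2^j\lceil100/b^2\rceil<n-1$, for $j\ge0$, discard the vertex if its average so far is below $b/2$. Output a surviving vertex of largest score. By Hoeffding's inequality for sampling without replacement~\cite{Hoe63}, a vertex with average at least $b$ is discarded with probability at most $\sum_je^{-b^2s_j/8}<0.01$. So the output has maximum score, and is a strong king, with probability at least $0.99-o(1)$.

On a random tournament, a given vertex passes checkpoint $j$ with probability at most $e^{-b^2s_j/8}$. Its expected cost is therefore $O(s_0)=O(n/\log n)$. Stopping the algorithm at ten times its expected cost proves the claim.
\end{proof}

Consider the rule that approves the vertices with score at least $a$, where $\E X_a$ is a large constant. The algorithm above solves it with constant probability and $o(n^2)$ queries. Hence the bound in Theorem~\ref{thm:main3} for $k=1$ cannot be strengthened to $O(mq/n^2)$ for all query budgets $q$.

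\section{Conclusion}
\label{s:conclusion}

We have shown that polynomially small revealment bounds on sets of constant size pass from the average input to almost every input. This gave nearly maximal query lower bounds for balanced properties with linear or affine symmetry, and for neutral rules that approve polynomially many rankings of a random tournament.

We do not determine the $n^{o(1)}$ factor. A natural guess is that every neutral rule with $O(1)$ winners needs $\Omega(n^2/\log n)$ queries on a random tournament, which would match Proposition~\ref{prop:strong}. It would also be interesting to know whether Corollary~\ref{cor:rankings} extends to $n^{c\log n}$ rankings for some $c=c(\eps)>0$, and how fast $k$ must grow in Theorem~\ref{thm:main1}. Our methods concern random inputs, and they leave open the deterministic query complexity of finding an ordinary king; see~\cite{ILM26} for recent progress on it.

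\end{document}
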